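\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
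\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\nF}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title[Limiting alignments by resampling]{A Short Proof of the Limiting Alignments in Random Tensors with Correlated Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random tensor theory, multi-spiked tensor PCA, matrix Dyson equation, noise stability}

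\begin{document}

\begin{abstract}
Qi and Decurninge derived equations for the limiting alignments between the correlated spikes of a Gaussian tensor and a critical point of the rank-$r$ likelihood, together with the limiting spectrum of a block matrix that enters these equations. We give short proofs that never differentiate the critical point. The spectrum comes from a union bound, and the alignments from comparing two nearby copies of the noise. Both statements are false as printed, as we show, so we prove them in corrected form. The equation for the spectrum needs an extra Hadamard factor. The alignment equations keep their form. They hold outside the limiting spectrum for critical points that are stable under resampling, a property implicit in the original argument, and for all critical points above a larger threshold.
\end{abstract}

\maketitle

\section{Introduction}

A basic question in the analysis of multiway data is how much of a low-rank signal survives a low-rank fit. The standard test case is the multi-spiked tensor model, which extends the tensor PCA model of~\cite{MR14}. One observes a symmetric tensor of order $d\ge3$,
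\begin{equation}\label{eq:model}
\sT=\sum_{k=1}^r\beta_k\bu_k^{\otimes d}+\sY,\qquad \sY=\frac1{\sqrt N}\sX,
\end{equation}
where the $\bu_k\in\mathbb R^N$ are deterministic unit vectors, possibly correlated, and $\sX$ is symmetric Gaussian noise. Maximum likelihood estimation amounts to the problem
\begin{equation}\label{eq:opt}
\text{minimize}\quad\Big\|\sT-\sum_{j=1}^r\gamma_j\bv_j^{\otimes d}\Big\|_{\nF}\quad\text{over }\gamma_j\in\mathbb R,\ \bv_j\in\mathbb S^{N-1}.
\end{equation}
Local methods return critical points of~\eqref{eq:opt}, and one wants to know their alignments $\langle\bu_k,\hat\bv_j\rangle$ as $N\to\infty$.

The main theorem of Qi and Decurninge~\cite[Theorem~5.2]{QD25} is a closed system of equations for these limits. Its coefficients come from the limiting resolvent of a block matrix $\flat(\sT)$, which is the subject of~\cite[Theorems~4.2, 4.3 and~4.7]{QD25}. The proofs there differentiate the critical point in each entry of the noise, invert a bordered Jacobian, and sort the terms produced by Stein's lemma according to the multiplicities of their indices. This paper reaches the spectrum and the alignments without these steps.

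\subsection{Related work}

For $r=1$, the maximum likelihood estimator is analyzed in~\cite{JLM20} and critical points are counted in~\cite{BMMN19}. The approach through tensor contractions and Stein's lemma is due to Goulart, Couillet and Comon~\cite{GCC22}, and was developed in~\cite{SGC24,SGG23}. For $r>1$ the closest work is~\cite{QD25}, from which we take the matrix $\flat(\sT)$, the alignment system, and the scalar quantities used to derive it. We know of no other proof of that system.

Our tools have the following sources. Au and Garza-Vargas~\cite{AGV21} showed that contractions of a Wigner tensor along deterministic vectors approach a correlated semicircular family. Deriving the resolvent equation of a Gaussian block matrix by integration by parts is standard~\cite{HT05}, as is concentration of spectral measures at speed $N^2$~\cite{GZ00}. Subag~\cite[Lemma~3]{Sub21} used a union bound over a net to control the Hessian of a spherical spin glass at all points at once. Stability under resampling comes from the study of algorithmic hardness~\cite{GJW24}. In particular, Sellke~\cite{Sel25} follows local maxima along resamplings of the noise to bound the energy that stable algorithms reach. Replacing integration by parts with a pair of nearby copies is in the spirit of Stein's exchangeable pairs~\cite{Ste86}.

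\subsection{Contributions}

The argument has two parts.
\begin{enumerate}
\item Resolvent traces deviate from their means with probability $e^{-cN^2}$, while a fine net of the spheres has $e^{O(N\log N)}$ points. The dependence of the critical point on the noise therefore has no effect on the limiting spectrum. This gives Theorem~\ref{thm:spectrum}, which needs no optimality condition and no threshold.
\item We resample a small part of the noise and subtract the two sets of optimality conditions. The summary statistics have the same limits for both copies, so they can be treated as constants. What is left is one linear relation and the mean of one Gaussian bilinear form. This gives the alignments, Theorem~\ref{thm:main}.
\end{enumerate}

Our statements differ from those of~\cite{QD25} in two respects, and in each the printed statement is false. First, the limiting spectrum is in general not the mixture of semicircle laws given there (Remark~\ref{rem:moment} and Proposition~\ref{prop:exist}). Second, the alignment equations can fail under the printed hypotheses, already in rank one (Proposition~\ref{prop:counter}). We prove them for all stable sequences, a class containing those with the regularity that the original proof uses (Remark~\ref{rem:stable}). We also prove them with no stability hypothesis above a larger constant threshold.

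\subsection{Organization}

Section~\ref{sec:pre} collects standard facts and Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:spectrum} and~\ref{sec:align} state the results. The two theorems are proved in Appendices~\ref{app:spectrum} and~\ref{app:main}. Appendices~\ref{app:counter} and~\ref{app:exist} serve only to show that the corrections are needed.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Tensors are calligraphic, vectors and matrices are bold, $\langle\cdot,\cdot\rangle$ denotes contraction, and $\odot$ is the Hadamard product. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\nF}$ for the Frobenius norm. For a tensor, $\|\sY\|$ is the maximum of $\langle\sY,\ba_1\otimes\dots\otimes\ba_d\rangle$ over unit vectors. The parameters $d,r,\beta_k$ and an integer $1\le s\le r$ are fixed. The letter $K$ denotes constants independent of $N$.

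A tuple $\bv=(\bv_1,\dots,\bv_s)$ is viewed as a vector of $\mathbb R^{sN}$, on which an $s\times s$ matrix $\bW$ acts as $\bW\otimes\Id$. For a matrix $\bS$ with $N\times N$ blocks $\bS^{ij}$, we put
\[
\tr_N\bS=\Big(\frac1N\Tr\bS^{ij}\Big)_{i,j\le s}.
\]
This operation commutes with left and right multiplication by $s\times s$ matrices.

\subsection{Random matrix theory tools}\label{sec:rmt}

Let $\bB=\bC^{-1}\bS$, with $\bC$ positive definite of size $s$ and $\bS$ symmetric of size $sN$. Then $\bH=\bC^{1/2}\bB\bC^{-1/2}$ is symmetric. So $\bB$ has real spectrum, and $f(\bB)=\bC^{-1/2}f(\bH)\bC^{1/2}$ satisfies $\|f(\bB)\|\le K\sup|f|$. In particular $\|(\bB-z)^{-1}\|\le K/|\Im z|$. For two such matrices, the resolvent identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:perturb}
\big\|\tr_N(\bB-z)^{-1}-\tr_N(\bB'-z)^{-1}\big\|\le\frac{K}{|\Im z|^2}\,\frac{\|\bB-\bB'\|_{\nF}}{\sqrt N}.
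\end{equation}
Here $K$ depends only on $s$ and the condition numbers of $\bC$ and $\bC'$. We also use that probability measures on a fixed compact interval converge weakly if their Stieltjes transforms converge, and that convergence to the Stieltjes transform of a probability measure always implies weak convergence.

\subsection{Gaussian calculations}

If $\bx$ is a standard Gaussian vector, $F$ is a real $L$-Lipschitz function and $\bS$ is a real matrix, then
\begin{equation}\label{eq:gauss}
\mathbb P\big(|F(\bx)-\E F(\bx)|>\epsilon\big)\le2e^{-\epsilon^2/2L^2},\qquad
\E\|\bS\bx\|^2=\|\bS\|_{\nF}^2,\qquad
\operatorname{Var}\langle\bx,\bS\bx\rangle\le2\|\bS\|_{\nF}^2 .
\end{equation}

\subsection{Symmetric Gaussian distribution}

The tensor $\sX$ is the symmetrization of a tensor with independent $\mathcal N(0,1)$ entries. Equivalently, it is a standard Gaussian vector in the Euclidean space of symmetric tensors. Hence
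\begin{equation}\label{eq:cov}
\E\,\langle\sY,\ba_1\otimes\dots\otimes\ba_d\rangle\langle\sY,\bb_1\otimes\dots\otimes\bb_d\rangle=\frac1{N\,d!}\sum_{\pi\in\mathfrak S_d}\prod_{p=1}^d\langle\ba_p,\bb_{\pi(p)}\rangle .
\end{equation}
A union bound over a $\frac1{2d}$-net of each sphere gives $\mathbb P(\|\sY\|>2x)\le(4d+1)^{dN}e^{-Nx^2/2}$. So there is a smallest constant $E_0=E_0(d)<\infty$ such that
\begin{equation}\label{eq:norm}
\limsup_{N\to\infty}\|\sY\|\le E_0\quad\text{almost surely.}
\end{equation}
The proofs of the two theorems need nothing more about $E_0$. Its value is known: $\|\sY\|=\max_{\|\bv\|=1}|\langle\sY,\bv^{\otimes d}\rangle|$ by~\cite{Ban38}, and by~\cite{ABC13,Sub17}
\begin{equation}\label{eq:ground}
\max_{\|\bv\|=1}\langle\sY,\bv^{\otimes d}\rangle\xrightarrow{\text{a.s.}}E_0>E_\infty:=2\sqrt{\frac{d-1}d}.
\end{equation}

\section{General setting}\label{sec:setting}

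As in~\cite{QD25}, a \emph{critical point} of~\eqref{eq:opt} consists of weights $|\hat\gamma_1|\ge\dots\ge|\hat\gamma_r|$ and unit vectors $\hat\bv_1,\dots,\hat\bv_r$ that satisfy the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
\langle\sT,\hat\bv_i^{\otimes(d-1)}\rangle=\sum_{j=1}^r\hat\gamma_j\langle\hat\bv_i,\hat\bv_j\rangle^{d-1}\hat\bv_j,\qquad 1\le i\le r.
\end{equation}
Hatted quantities are measurable functions of $\sY$. They may also depend on an independent seed, such as a random initialization. The seed is then kept fixed whenever we condition on $\sY$ or resample it. We follow the first $s$ components, and write $\hat\bv=(\hat\bv_1,\dots,\hat\bv_s)$.

\begin{assumption}\label{as:gram}
For $i,j\le s$, almost surely $\hat\gamma_i\to\gamma_i\ne0$ and $\langle\hat\bv_i,\hat\bv_j\rangle\to R_{ij}$. The limits are deterministic, and $\bR^{\odot(d-1)}$ is invertible, where $\bR=(R_{ij})$.
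\end{assumption}

The two nondegeneracy conditions are also needed in~\cite{QD25}, to define $\bW$ below and to meet the threshold. Set
\[
\bC=\bR^{\odot(d-1)},\qquad\bD_\gamma=\diag(\gamma_1,\dots,\gamma_s),\qquad\bW=\gamma_s\bC^{-1}\bD_\gamma^{-1}.
\]
The matrix $\bC$ is an invertible limit of Gram matrices, hence positive definite. Define $\hat\bW$ in the same way from the statistics at dimension $N$, and let
\[
\flat(\sT)=\hat\bW\diag\big(\langle\sT,\hat\bv_i^{\otimes(d-2)}\rangle\big)_{i\le s}.
\]
This is the matrix $\flat_s(\sT)$ of~\cite{QD25}. Its noise part, with limiting coefficients, is
\[
\bB=\bW\bA(\hat\bv),\qquad\text{where}\quad\bA(\bv)=\diag(\bA_1,\dots,\bA_s),\quad\bA_i=\langle\sY,\bv_i^{\otimes(d-2)}\rangle .
\]
Both matrices have the form considered in Section~\ref{sec:rmt}. Thresholds will be expressed through
\[
\ell=\lambda_{\min}\big(|\bD_\gamma|^{1/2}\,\bC\,|\bD_\gamma|^{1/2}\big),
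\]
which equals $|\gamma_1|$ when $s=1$.

\section{Asymptotic spectrum of \texorpdfstring{$\flat(\sT)$}{b(T)}}\label{sec:spectrum}

In this section the unit vectors $\hat\bv_i$ may depend on the noise in any way. They need not satisfy~\eqref{eq:kkt}.

\begin{theorem}\label{thm:spectrum}
Under Assumption~\ref{as:gram}, there is a unique analytic $s\times s$ matrix function $\bG$ on $\mathbb C\setminus\mathbb R$ with $\|\bG(z)\|=O(1/|\Im z|)$ and
\begin{equation}\label{eq:dyson}
\frac1{d(d-1)}\,\bG\bW\Big(\bR^{\odot(d-2)}\odot(\bG\bW)\Big)+z\bG+\Id=0 .
\end{equation}
Almost surely, the following hold.
\begin{enumerate}
\item[(i)] $\tr_N(\flat(\sT)-z)^{-1}\to\bG(z)$ for all $z\in\mathbb C\setminus\mathbb R$.
\item[(ii)] The empirical spectral measure of $\flat(\sT)$ converges weakly to the probability measure $\mu$ with Stieltjes transform $\frac1s\Tr\bG$. It is supported in $[-\kappa,\kappa]$, where $\kappa=\frac{2|\gamma_s|}{\ell\sqrt{d(d-1)}}$.
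\item[(iii)] $\tr_Nf(\bB)\to\int f\,d\bLambda$ for all continuous $f$, where $\bLambda$ is a matrix of finite real measures carried by $\supp\mu$ and $\bG(z)=\int(x-z)^{-1}d\bLambda(x)$. This formula extends $\bG$ to $\mathbb C\setminus\supp\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:spectrum}.
\end{proof}

\begin{remark}\label{rem:moment}
Let $|\kappa_1|\ge\dots\ge|\kappa_s|$ order the eigenvalues of $2\bW/\sqrt{d(d-1)}$. The formula for $\bG$ in~\cite[Theorems~4.2 and~4.7]{QD25} solves~\eqref{eq:dyson} without the factor $\bR^{\odot(d-2)}$, and makes $\mu$ the average of the semicircle laws of radii $|\kappa_i|$. If $\bR=\Id$, in particular if $s=1$, all matrices are diagonal and Theorem~\ref{thm:spectrum} gives that formula.

In general the factor is needed, because it is the correlation between $\bA_i$ and $\bA_j$. It is lost at the end of~\cite[Appendix~D.2]{QD25}, where a computation for $i=j$ is carried over to $i\ne j$. For $s=2$, put $\tau=R_{12}$, $\lambda=\tau^{d-1}$ and $\nu=\gamma_2/\gamma_1$. Expanding~\eqref{eq:dyson} at infinity gives
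\begin{equation}\label{eq:moment}
\int x^2d\mu=\frac1{2d(d-1)}\sum_{i,j}W_{ij}W_{ji}R_{ij}^{d-2}=\frac{1+\nu^2+2\nu\lambda^2\,\tau^{d-2}}{2d(d-1)(1-\lambda^2)^2}.
\end{equation}
For the average of semicircle laws, the factor $\tau^{d-2}$ is replaced by $1$. The two values differ whenever $0<|\tau|<1$. Proposition~\ref{prop:exist} provides critical points of this kind that satisfy all the hypotheses of~\cite{QD25}.
\end{remark}

\section{Limiting alignments}\label{sec:align}

\subsection{Asymptotic results}

\begin{assumption}\label{as:align}
Almost surely, for large $N$ the pairs $(\hat\gamma_i,\hat\bv_i)_{i\le s}$ are the first $s$ components of a critical point, and $\langle\hat\bv_i,\hat\bv_j\rangle\to0$ for $i\le s<j$. The matrices $(\langle\bu_k,\bu_l\rangle)_{k,l\le r}$ and $(\langle\bu_k,\hat\bv_i\rangle)_{k\le r,\,i\le s}$ converge almost surely to deterministic limits $\bR_{uu}$ and $\bR_{uv}=(\alpha_{ki})$.
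\end{assumption}

Our two assumptions are Assumptions~4.6 and~5.1 of~\cite{QD25}, with exact orthogonality relaxed to asymptotic orthogonality.

\begin{definition}\label{def:stable}
Let $\sZ$ be an independent copy of $\sY$. For $0<t<1$ put
\[
\delta(t)=\liminf_{N\to\infty}\E\big\|\hat\bv\big(\sqrt{1-t^2}\,\sY+t\sZ\big)-\hat\bv(\sY)\big\|^2 .
\]
The sequence is \emph{stable} if $\liminf_{t\to0}\delta(t)/t=0$.
\end{definition}

This asks less than the asymptotic stability of~\cite[Definition~1]{Sel25}, which gives $\delta(t)=O(t^2)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:gram} and~\ref{as:align} hold, and put $z_*=\gamma_s/(d-1)$. Suppose that either
\begin{enumerate}
\item[(a)] $z_*\notin\supp\mu$, which is the case when $\ell>E_\infty$, and the sequence is stable; or
\item[(b)] $\ell>(d-1)E_0$.
\end{enumerate}
Then, with $\bD_\beta=\diag(\beta_1,\dots,\beta_r)$,
\begin{equation}\label{eq:system}
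\begin{dcases}
\bR_{uu}\bD_\beta\bR_{uv}^{\odot(d-1)}=\bR_{uv}\bM,\\
\bR_{uv}^\top\bD_\beta\bR_{uv}^{\odot(d-1)}=\bR\bM+\frac1{d(d-1)}\big(\bC\,\bG(z_*)\bW\big)^\top,
\end{dcases}
\end{equation}
where
\[
\bM=\bD_\gamma\bC+\frac1d\,\bR^{\odot(d-2)}\odot\big(\bG(z_*)\bW\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

System~\eqref{eq:system} is that of~\cite[Theorem~5.2]{QD25}, with $\bG$ the actual limit of the block traces.

\begin{remark}
The threshold in~\cite{QD25} is $|\gamma_s|>(d-1)|\kappa_1|$, and its role is to put $z_*$ outside the limiting spectrum. When the weights have a common sign, $|\kappa_1|=\kappa$ and this threshold is exactly $\ell>E_\infty$. With mixed signs $|\kappa_1|$ need not bound the true spectrum: for $d$ odd, $\nu=-1$ and $\tau$ near $-1$, the moment~\eqref{eq:moment} exceeds $\kappa_1^2$. This is why (a) is phrased in terms of $\supp\mu$.
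\end{remark}

\begin{remark}\label{rem:stable}
The proof in~\cite[Appendix~G]{QD25} applies Stein's lemma to the map $\sX\mapsto\hat\bv$ and takes the inverse Jacobian of~\eqref{eq:kkt} to be bounded. Stein's lemma needs this map to be weakly differentiable on the whole space. The implicit function theorem does not provide that, since the chosen critical point may jump between branches. If both properties are granted, the derivative has rank at most $sN$ and norm $O(N^{-1/2})$, so its squared Frobenius norm is at most $K$. Expanding in Hermite polynomials and using $1-\rho^k\le k(1-\rho)$ with $\rho=\sqrt{1-t^2}$ then gives $\delta(t)\le2Kt^2$. Such a sequence is therefore stable.
\end{remark}

\subsection{Necessity of the corrections}

\begin{proposition}\label{prop:counter}
For every $d\ge3$ and $r=s=1$, there are a model~\eqref{eq:model} and a sequence of critical points that satisfy Assumptions~\ref{as:gram} and~\ref{as:align} with $\ell=E_0>E_\infty$, and for which~\eqref{eq:system} fails.
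\end{proposition}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

Thus stability cannot be dropped from (a), and the constant in (b) cannot be taken below $E_0$. We do not determine the best constant between $E_0$ and $(d-1)E_0$. The last result shows that case (b) occurs with correlated components, and completes the counterexample of Remark~\ref{rem:moment}.

\begin{proposition}\label{prop:exist}
Let $\bu_1,\dots,\bu_r$ have a fixed invertible Gram matrix $\bR_{uu}$, and let $\beta_k=\beta c_k$ with $c_1>\dots>c_r>0$. For every large enough constant $\beta$, some sequence of critical points satisfies Assumptions~\ref{as:gram} and~\ref{as:align} with $s=r$. As $\beta\to\infty$, its limits satisfy $\gamma_k/\beta\to c_k$ and $\bR\to\bR_{uu}$, so that $\ell\to\infty$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}

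For a tuple $\bv$ of unit vectors, let $\bG_N(z,\bv)=\tr_N(\bW\bA(\bv)-z)^{-1}$. The matrix $\bA(\bv)$ is linear in $\sX$, and $\|\bA(\bv)\|_{\nF}\le\sqrt{s/N}\,\|\sX\|_{\nF}$. By~\eqref{eq:perturb}, for fixed $z\notin\mathbb R$ and fixed $\bv$, the matrix $\bG_N(z,\bv)$ is an $O(1/N)$-Lipschitz function of $\sX$. So~\eqref{eq:gauss} gives
\begin{equation}\label{eq:conc}
\mathbb P\big(\|\bG_N(z,\bv)-\E\bG_N(z,\bv)\|>\epsilon\big)\le Ke^{-c\,\epsilon^2N^2},
\end{equation}
where $c=c(z)>0$ does not depend on $\bv$.

\subsection{Deterministic vectors}\label{app:det}

We show that $\E\bG_N(z,\bv)\to\bG(z)$ along every deterministic sequence of tuples whose Gram matrices tend to $\bR$.

Let $\bPi$ be the projection onto the orthogonal complement of $\bv_1,\dots,\bv_s$. In an adapted orthonormal basis, $\bA_i-\bPi\bA_i\bPi$ has at most $2sN$ nonzero entries, each of variance at most $1/N$. By~\eqref{eq:perturb} we may therefore replace $\bA_i$ by $\bPi\bA_i\bPi$ in this subsection, and~\eqref{eq:conc} remains valid. After this replacement, \eqref{eq:cov} gives
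\[
\E(\bA_i)_{ab}(\bA_j)_{ce}=\frac{\Sigma_{ij}}N\big(\Pi_{ac}\Pi_{be}+\Pi_{ae}\Pi_{bc}\big),\qquad\Sigma_{ij}=\frac{\langle\bv_i,\bv_j\rangle^{d-2}}{d(d-1)}.
\]
Thus $\E[\bA_i\bS\bA_j]=\Sigma_{ij}(\frac1N\Tr\bS)\bPi+O(\|\bS\|/N)$ in operator norm, for deterministic $\bS$. Let $\bQ=(\bW\bA-z)^{-1}$, and let $\tilde\bA$ be an independent copy of $\bA$. Gaussian integration by parts gives
\[
\Id+z\,\E\bQ=\E[\bQ\bW\bA]=-\E[\bQ\bW\tilde\bA\bQ\bW\tilde\bA].
\]
Averaging over $\tilde\bA$ and applying $\tr_N$, we obtain
\[
\Id+z\,\E\bG_N=-\E\big[\bG_N\bW\big(\bm\Sigma\odot(\bG_N\bW)\big)\big]+O(1/N).
\]
The functions $\E\bG_N$ are analytic and bounded by $K/|\Im z|$, so they form a normal family. By~\eqref{eq:conc}, each subsequential limit solves~\eqref{eq:dyson}. Two solutions of size $O(1/|\Im z|)$ satisfy $|z|\,\|\bG-\bG'\|\le K\|\bG-\bG'\|/|\Im z|$. They agree for large $|\Im z|$, and hence everywhere by analyticity. This proves existence, uniqueness and convergence.

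\subsection{Vectors depending on the noise}

Take a $\frac1N$-net of each of the $s$ spheres, so that the product net has at most $(3N)^{sN}$ points. By~\eqref{eq:conc} and the Borel--Cantelli lemma, almost surely $\bG_N(z,\cdot)-\E\bG_N(z,\cdot)\to0$ uniformly on the net. Round $\hat\bv$ to a net point $\bv^*$. The Gram matrices of $\bv^*$ tend to $\bR$, so Section~\ref{app:det}, applied to each realized sequence, gives $\bG_N(z,\bv^*)\to\bG(z)$.

By~\eqref{eq:norm}, the matrices $\bW\bA(\bv^*)$, $\bB$ and $\flat(\sT)$ differ by $o(\sqrt N)$ in Frobenius norm. Indeed, rounding and replacing $\bW$ by $\hat\bW$ cost $o(1)$ in operator norm, and the signal contributes $O(1)$ in Frobenius norm. By~\eqref{eq:perturb}, both $\tr_N(\bB-z)^{-1}$ and $\tr_N(\flat(\sT)-z)^{-1}$ tend to $\bG(z)$. Almost surely this holds on a countable dense set of $z$, hence everywhere by equicontinuity. This proves (i).

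\subsection{The limiting measure}

For the symmetric matrix $\bH=\bC^{1/2}\bB\bC^{-1/2}$, the map $f\mapsto\tr_Nf(\bH)$ is integration against a positive semidefinite matrix measure of mass $\Id$. These measures have bounded supports by~\eqref{eq:norm}, and their Stieltjes transforms converge, so they converge weakly. The limit is positive semidefinite, hence carried by the support of its trace $s\mu$. Conjugating back gives (iii), and (i) gives the convergence in (ii).

It remains to bound the support. For $s=1$, \eqref{eq:dyson} is the equation of the semicircle law of radius $\varrho=2/\sqrt{d(d-1)}$, which is thus the limiting spectrum of each block of $\bA(\hat\bv)$. Clipping the eigenvalues of the blocks to $[-\varrho,\varrho]$ costs $o(\sqrt N)$ in Frobenius norm, so it does not change $\mu$. Now
\[
\bH=\gamma_s\bm F^\top\big(\sign(\bD_\gamma)\bA\big)\bm F,\qquad\bm F=|\bD_\gamma|^{-1/2}\bC^{-1/2},\qquad\|\bm F\|^2=1/\ell .
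\]
After clipping, $\|\bH\|\le|\gamma_s|\varrho/\ell=\kappa$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The inequality $\ell>E_\infty$ is the same as $|z_*|>\kappa$, so it implies $z_*\notin\supp\mu$. It holds in case (b), because $E_0\ge\varrho$ by the semicircle law and $(d-1)\varrho=E_\infty$. Hence $z_*\notin\supp\mu$ in both cases.

Fix $0<t<1$, let $\sZ$ be an independent copy of $\sY$, and rotate the pair:
\[
\sY'=\sqrt{1-t^2}\,\sY+t\sZ,\qquad\sZ'=\sqrt{1-t^2}\,\sZ-t\sY .
\]
Then $(\sY',\sZ')$ has the same law as $(\sY,\sZ)$. Put $\bv=\hat\bv(\sY)$, $\bv'=\hat\bv(\sY')$ and $\bDelta=\bv'-\bv$. We write $x\approx y$ if
\[
\|x-y\|\le K\big(t^2+\|\bDelta\|^2\big)\quad\text{with probability tending to one,}
\]
where $K$ depends on neither $N$ nor $t$. Since $t$ is fixed, a quantity that tends to $0$ in probability is $\approx0$. So are the second-order remainders in the multilinear expansions below, by~\eqref{eq:norm} and the bound $\|\bDelta\|\le2\sqrt s$.

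\subsection{Subtracting the optimality conditions}

Write $\sY[\bv]=(\langle\sY,\bv_i^{\otimes(d-1)}\rangle)_{i\le s}$. In~\eqref{eq:kkt}, replace each scalar coefficient by its limit. The terms with $j>s$ vanish because $|\hat\gamma_j|\le|\hat\gamma_s|$. We get
\begin{equation}\label{eq:frozen}
\sY[\bv]=\bC\bD_\gamma\bv-\bb+o(1),\qquad\bb_i=\sum_{k=1}^r\beta_k\alpha_{ki}^{d-1}\bu_k,
\end{equation}
where the error tends to $0$ in norm, in probability. The pair $(\sY',\bv')$ satisfies the same relation with the same deterministic $\bb$. Moreover $\sY'[\bv']-\sY[\bv]\approx(d-1)\bA(\bv)\bDelta+t\sZ[\bv]$. Subtracting the two relations gives
\begin{equation}\label{eq:response}
\bJ\bDelta\approx-t\bg,\qquad\text{where}\quad\bJ=(d-1)\bA(\bv)-\bC\bD_\gamma,\quad\bg=\sZ[\bv].
\end{equation}

\subsection{Exchanging the two copies}

Fix $i\le s$. Let $\bw$ stand for either a spike $\bu_j$ or a component $\bv_j$, and set
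\[
\phi(\sY,\bv)=\langle\sY,\bv_i^{\otimes(d-1)}\otimes\bw\rangle .
\]
In the second case $\bw$ varies with the argument $\bv$. Put $\chi=0$ in the first case and $\chi=1$ in the second. Let $p_k=\lim\langle\bw,\bu_k\rangle$ and $q_m=\lim\langle\bw,\bv_m\rangle$. By~\eqref{eq:frozen}, both $\phi(\sY,\bv)$ and $\phi(\sY',\bv')$ converge in probability to
\begin{equation}\label{eq:xi}
\xi=\sum_{m=1}^sq_m(\bD_\gamma\bC)_{mi}-\sum_{k=1}^rp_k\beta_k\alpha_{ki}^{d-1}.
\end{equation}
By independence, $\phi(\sZ,\bv)$ and $\phi(\sZ',\bv')$ are centered with variance at most $1/N$. Since $\sZ=t\sY'+\sqrt{1-t^2}\,\sZ'$, it follows that
\begin{equation}\label{eq:exchange}
t\xi\approx\phi(\sZ,\bv')-\phi(\sZ,\bv)\approx\langle\bh,\bDelta\rangle .
\end{equation}
Here $\bh=\nabla_{\bv}\phi(\sZ,\bv)$ is the gradient of a polynomial, with blocks
\[
\bh_l=\mathbf 1_{l=i}\,(d-1)\langle\sZ,\bv_i^{\otimes(d-2)}\otimes\bw\rangle+\chi\,\mathbf 1_{l=j}\,\langle\sZ,\bv_i^{\otimes(d-1)}\rangle .
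\]

\subsection{Eliminating the displacement}

Given $\sY$, the vectors $\bg$ and $\bh$ are images of the standard Gaussian vector $\sqrt N\sZ$ under linear maps of norm $O(N^{-1/2})$. By~\eqref{eq:gauss}, for every matrix $\bS$ determined by $\sY$,
\begin{equation}\label{eq:probe}
\E\big[\|\bS\bh\|^2\bigm|\sY\big]\le\frac KN\|\bS\|_{\nF}^2,\qquad\operatorname{Var}\big(\langle\bg,\bS\bh\rangle\bigm|\sY\big)\le\frac K{N^2}\|\bS\|_{\nF}^2 .
\end{equation}
It is therefore enough to invert $\bJ^\top$ up to an error $o(\sqrt N)$ in Frobenius norm, and outlying eigenvalues play no role.

Choose a real continuous function $f$ with compact support such that $e(x):=(x-z_*)f(x)-1$ vanishes on $\supp\mu$. Put $\bP=f(\bB)\bW$. Since $\bJ^\top=(d-1)\bW^{-1}(\bB-z_*)$, we have
\[
\bJ^\top\bP=(d-1)\big(\Id+\bW^{-1}e(\bB)\bW\big).
\]
Section~\ref{sec:rmt} and Theorem~\ref{thm:spectrum}(iii) give
\[
\|\bP\|\le K,\qquad\|e(\bB)\|_{\nF}^2\le K\Tr\big(e(\bB)^2\big)=o(N),\qquad\tr_N\bP\to\bL:=\bG(z_*)\bW .
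\]
By~\eqref{eq:probe}, $\bJ^\top\bP\bh\approx(d-1)\bh$. Also $\|\bP\bh\|\le K\|\sZ\|$. So~\eqref{eq:exchange} and~\eqref{eq:response} combine into
\begin{equation}\label{eq:key}
(d-1)\,t\xi\approx\langle\bP\bh,\bJ\bDelta\rangle\approx-t\,\langle\bg,\bP\bh\rangle .
\end{equation}

\subsection{Conclusion in case (a)}

By~\eqref{eq:probe}, $\langle\bg,\bP\bh\rangle$ has conditional variance $O(1/N)$. To compute its mean, apply~\eqref{eq:cov} to vectors $\ba_1,\dots,\ba_{d-1}$ of unit length determined by $\sY$. A fraction $1/d$ of the permutations match the two free slots with each other, so
\[
\E\big[\langle\sZ,\ba_1\otimes\dots\otimes\ba_{d-1}\rangle\,\bg_m^\top\bigm|\sY\big]=\frac1{dN}\Big(\prod_{n=1}^{d-1}\langle\ba_n,\bv_m\rangle\,\Id+\bv_m\by^\top\Big),\qquad\|\by\|\le d-1 .
\]
The rank-one terms contribute $O(1/N)$ to the conditional mean $\sum_{m,l}\Tr\big(\bP^{ml}\,\E[\bh_l\bg_m^\top\mid\sY]\big)$. Hence $\langle\bg,\bP\bh\rangle$ converges in probability to
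\begin{equation}\label{eq:eta}
\eta=\frac{d-1}d\sum_{m=1}^sq_mR_{mi}^{d-2}L_{mi}+\frac\chi d\,(\bC\bL)_{ij}.
\end{equation}
Now~\eqref{eq:key} says that $t\big((d-1)\xi+\eta\big)\approx0$. This quantity is deterministic. Taking expectations on the event where the bound holds and letting $N\to\infty$, we find
\[
\big|(d-1)\xi+\eta\big|\le K\Big(t+\frac{\delta(t)}t\Big)\qquad\text{for all }0<t<1 .
\]
For a stable sequence the left side is therefore zero. By~\eqref{eq:xi} and~\eqref{eq:eta}, this reads
\[
\sum_{k=1}^rp_k\beta_k\alpha_{ki}^{d-1}=\sum_{m=1}^sq_mM_{mi}+\frac\chi{d(d-1)}(\bC\bL)_{ij}.
\]
For $\bw=\bu_j$ this is entry $(j,i)$ of the first equation of~\eqref{eq:system}. For $\bw=\bv_j$ it is entry $(j,i)$ of the second.

\subsection{Conclusion in case (b)}

We show that the sequence is stable. Let $\|\bx\|_*=\||\bD_\gamma|^{1/2}\bx\|$. The definition of $\ell$ gives $\|\bC\bD_\gamma\bDelta\|_*\ge\ell\|\bDelta\|_*$. Telescoping in each block gives $\|\sY[\bv']-\sY[\bv]\|_*\le(d-1)\|\sY\|\,\|\bDelta\|_*$. Subtracting the two copies of~\eqref{eq:frozen}, we get
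\[
\big(\ell-(d-1)\|\sY\|\big)\|\bDelta\|_*\le\big\|(\sY'-\sY)[\bv']\big\|_*+o(1)\le Kt
\]
with probability tending to one. Since $\ell>(d-1)E_0$ and $\bDelta$ is bounded, $\delta(t)\le Kt^2$. Case (a) applies. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Take $\beta_1=0$. Let $\hat\bv_1$ maximize $\langle\sY,\bv^{\otimes d}\rangle$ on the sphere, and let $\hat\gamma_1$ be the maximum. This is a critical point, and $\hat\gamma_1\to E_0>E_\infty$ by~\eqref{eq:ground}. An independent uniform unit vector $\bu$ satisfies $\E\langle\bu,\hat\bv_1\rangle^4\le3/N^2$, so for each $N$ some deterministic $\bu_1$ satisfies the same bound. Then $\langle\bu_1,\hat\bv_1\rangle\to0$ almost surely, and both assumptions hold.

The second equation of~\eqref{eq:system} would read $0=E_0+G(z_*)/(d-1)$. Here $G$ is the Stieltjes transform of the semicircle law of radius $\varrho$, so $|G(z_*)|\le2/\varrho=\sqrt{d(d-1)}$. Thus
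\[
\frac{|G(z_*)|}{d-1}\le\sqrt{\frac d{d-1}}\le E_\infty<E_0,
\]
and the equation fails. \qed

\medskip
The choice $\beta_1=0$ is only for convenience. For $\beta_1>0$ below the statistical threshold, the maximum of $\langle\sT,\bv^{\otimes d}\rangle$ still tends to $E_0$ and the alignment of the maximizer still tends to $0$~\cite{JLM20}, so the same equation fails.

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Put $\epsilon=1/\beta$ and write $\gamma_i\bv_i^{\otimes d}=\beta\bx_i^{\otimes d}$. For nonzero $\bx_i$, the conditions~\eqref{eq:kkt} say that $\bx$ is a critical point of
\[
F_\epsilon(\bx)=\Big\|\sum_i\bx_i^{\otimes d}-\sum_kc_k\bu_k^{\otimes d}\Big\|_{\nF}^2-2\epsilon\sum_i\langle\sY,\bx_i^{\otimes d}\rangle .
\]
At $\bx^0=(c_k^{1/d}\bu_k)_k$, the Hessian of $F_0$ in a direction $\by$ is $2\|\mathcal D\|_{\nF}^2$, where $\mathcal D$ is the derivative of $\sum_i\bx_i^{\otimes d}$ along $\by$. Let $(\bu_i^*)$ be the basis of $\operatorname{span}(\bu_k)$ dual to $(\bu_k)$. Since $d\ge3$,
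\[
\langle\mathcal D,(\bu_i^*)^{\otimes(d-1)}\rangle=c_i^{(d-1)/d}\big(\by_i+(d-1)\langle\by_i,\bu_i^*\rangle\bu_i\big).
\]
This gives $\|\by\|\le K\|\mathcal D\|_{\nF}$, so the Hessian is positive definite uniformly in $N$. The third derivatives of $F_0$ near $\bx^0$ are also bounded uniformly in $N$.

For small $\epsilon$ and $\|\sY\|\le2E_0$, the function $F_\epsilon$ is therefore uniformly strongly convex on a ball of fixed radius about $\bx^0$. It has a unique critical point there, which lies within $O(\epsilon)$ of $\bx^0$ and is a $K$-Lipschitz function of $\sY$. Extend this function to all $\sY$ by first projecting onto the convex set $\{\|\sY\|\le2E_0\}$. By~\eqref{eq:norm}, almost surely it gives a critical point for all large $N$. By~\eqref{eq:gauss}, its statistics $(\epsilon\hat\gamma,\hat\bR_{uv},\hat\bR)$ are almost surely within $o(1)$ of their means $\theta_N$. These means lie within $O(\epsilon)$ of $\theta^0=(c,\bR_{uu},\bR_{uu})$.

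It remains to show that $\theta_N$ converges. The proof of Theorem~\ref{thm:main}(b) applies along subsequences of dimensions, so each limit point $\theta$ solves~\eqref{eq:system}. Divide that system by $\beta$ and write it as $\Phi_1(\theta,\epsilon)=\Phi_2(\theta,\epsilon)=0$, where each $\Phi_a$ is the left side minus the right side. These maps are smooth near $(\theta^0,0)$. Indeed, by~\eqref{eq:dyson} and the implicit function theorem, $z\bG(z)$ is analytic in $(z^{-2},\bW,\bR)$ near $z=\infty$. At $\epsilon=0$,
\[
\bR_{uv}^\top\bR_{uu}^{-1}\Phi_1-\Phi_2=\big(\bR-\bR_{uv}^\top\bR_{uu}^{-1}\bR_{uv}\big)\bar\bD\bC,
\]
where $\bar\bD$ is the diagonal matrix of rescaled weights. So a vector in the kernel of $\partial_\theta\Phi(\theta^0,0)$ is tangent to the manifold $\bR=\bR_{uv}^\top\bR_{uu}^{-1}\bR_{uv}$. This manifold parametrizes the tuples lying in $\operatorname{span}(\bu_k)$. On it, $\Phi_1$ is $\nabla F_0$ up to invertible factors, and the Hessian of $F_0$ at $\bx^0$ is nondegenerate. The kernel is therefore trivial. Hence $\Phi(\cdot,\epsilon)$ is injective on a fixed neighborhood of $\theta^0$ for all small $\epsilon$, and $\theta_N$ has only one limit point. \qed

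\begin{thebibliography}{BMMN19}

\bibitem[AB\v{C}13]{ABC13}
A.~Auffinger, G.~Ben~Arous, and J.~\v{C}ern\'y.
Random matrices and complexity of spin glasses.
\emph{Comm. Pure Appl. Math.}, 66(2):165--201, 2013.

\bibitem[AGV21]{AGV21}
B.~Au and J.~Garza-Vargas.
Spectral asymptotics for contracted tensor ensembles.
arXiv:2110.01652, 2021.

\bibitem[Ban38]{Ban38}
S.~Banach.
\"Uber homogene Polynome in $(L^2)$.
\emph{Studia Math.}, 7:36--44, 1938.

\bibitem[BMMN19]{BMMN19}
G.~Ben~Arous, S.~Mei, A.~Montanari, and M.~Nica.
The landscape of the spiked tensor model.
\emph{Comm. Pure Appl. Math.}, 72(11):2282--2330, 2019.

\bibitem[GCC22]{GCC22}
J.~H. de~M. Goulart, R.~Couillet, and P.~Comon.
A random matrix perspective on random tensors.
\emph{J. Mach. Learn. Res.}, 23(264):1--36, 2022.

\bibitem[GJW24]{GJW24}
D.~Gamarnik, A.~Jagannath, and A.~S. Wein.
Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics.
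\emph{SIAM J. Comput.}, 53(1):1--46, 2024.

\bibitem[GZ00]{GZ00}
A.~Guionnet and O.~Zeitouni.
Concentration of the spectral measure for large matrices.
\emph{Electron. Commun. Probab.}, 5:119--136, 2000.

\bibitem[HT05]{HT05}
U.~Haagerup and S.~Thorbj{\o}rnsen.
A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group.
\emph{Ann. of Math.}, 162(2):711--775, 2005.

\bibitem[JLM20]{JLM20}
A.~Jagannath, P.~Lopatto, and L.~Miolane.
Statistical thresholds for tensor PCA.
\emph{Ann. Appl. Probab.}, 30(4):1910--1933, 2020.

\bibitem[MR14]{MR14}
A.~Montanari and E.~Richard.
A statistical model for tensor PCA.
\emph{Adv. Neural Inf. Process. Syst.}, 27:2897--2905, 2014.

\bibitem[QD25]{QD25}
Y.~Qi and A.~Decurninge.
Statistical limits in random tensors with multiple correlated spikes.
arXiv:2503.03356, 2025.

\bibitem[Sel25]{Sel25}
M.~Sellke.
Tight low degree hardness for optimizing pure spherical spin glasses.
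arXiv:2504.04632, 2025.

\bibitem[SGC24]{SGC24}
M.~E.~A. Seddik, M.~Guillaud, and R.~Couillet.
When random tensors meet random matrices.
\emph{Ann. Appl. Probab.}, 34(1A):203--248, 2024.

\bibitem[SGG23]{SGG23}
M.~E.~A. Seddik, J.~H. de~M. Goulart, and M.~Guillaud.
Hotelling deflation on large symmetric spiked tensors.
arXiv:2304.10248, 2023.

\bibitem[Ste86]{Ste86}
C.~Stein.
\emph{Approximate Computation of Expectations}.
Institute of Mathematical Statistics, 1986.

\bibitem[Sub17]{Sub17}
E.~Subag.
The complexity of spherical $p$-spin models---a second moment approach.
\emph{Ann. Probab.}, 45(5):3385--3450, 2017.

\bibitem[Sub21]{Sub21}
E.~Subag.
Following the ground states of full-RSB spherical spin glasses.
\emph{Comm. Pure Appl. Math.}, 74(5):1021--1044, 2021.

\end{thebibliography}

\end{document}
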